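# A Multiple Correlation Coefficient from Kendall's Matrix and Its Limiting Null Distribution for up to $n(n-1)/2$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant of a correlation matrix yields a multiple correlation coefficient that treats all variables alike. Its sample version degenerates once the number of variables $p$ reaches the sample size $n$, and its limit theory needs tail conditions. We study the coefficient obtained from Kendall's rank correlation matrix. For independent continuous variables, we prove that the log-determinant of this matrix is asymptotically normal, with explicit centering and scaling, for every sequence $p\to\infty$ with $p\le n(n-1)/2$. The upper limit is included and cannot be raised, and no moments are assumed. Among dimensions $p\ge n$, the asymptotic variance is smallest when $p$ has order $n^{3/2}$. When $2p/n^2\to\gamma\in(0,1)$, it exceeds the usual value for correlation determinants by $6\gamma^2/25$. We also find what the bias-corrected coefficient estimates when the variables form small independent groups, an eigenvalue condition holds, and $2p/n^2$ stays below one. For $p\ll n$ the target is the coefficient of the population Kendall matrix $\mathbf T$. When $p$ is much larger than $n$ times the group size, it is the coefficient of $3\mathbf T-2\mathbf S$, where $\mathbf S$ is Spearman's matrix.

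## 1 Introduction

When several variables are on an equal footing, their joint association should be measured without singling one of them out. For this purpose Yang et al. (2025) introduced the coefficient $\{1-(\det\mathbf V)^{2/p}\}^{1/2}$, where $\mathbf V$ is the Pearson correlation matrix. They studied its sampling distribution for $p<n$, under an independent component model with finite fourth moments. Among the problems they left open are a version based on Kendall's matrix, a theory for heavy tails, and a theory for $p>n$. We show that, for testing independence, these three problems have a common solution.

The Pearson determinant is by now well understood. Its logarithmic law was obtained for normal data by Jiang and Yang (2013), and for more general populations by Parolya et al. (2024). Li et al. (2026) treated independent entries whose tails are $o(x^{-3})$, and Zhao (2026) covered all nonsingular normal populations. These results necessarily stop at $p=n$. For Kendall's matrix with $p$ proportional to $n$, Bandeira et al. (2017) found the limiting spectrum and Bao (2019) the law of the largest eigenvalue. In the same regime, Li et al. (2021) proved a central limit theorem for linear spectral statistics, and Li et al. (2023) found the limiting spectrum under dependence. Kendall's matrix can have rank as large as $N=n(n-1)/2$, and Bousseyroux et al. (2025) showed that a second Marchenko–Pastur law appears when $p/N$ has a positive limit. We know of no result on the fluctuations of its determinant when $p/n\to\infty$.

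That range presents two difficulties. First, Kendall's matrix is the Gram matrix of sign vectors of length $N$, each generated by only $n$ random variables. Their coordinates are strongly dependent, and their covariance has eigenvalues of two different orders. Second, the log-determinant has order $p$, while its fluctuations can be as small as $n^{-1/2}$. A limiting spectral distribution gives no information at this precision.

Our main result, Theorem 1, is a single normal limit for independent continuous variables that holds whenever $p\to\infty$ and $p\le N$. For $p$ proportional to $n$ it falls within the theory of Li et al. (2021), and we claim no novelty there. For larger $p$ it reveals a transition at $p\asymp n^{3/2}$, and a variance term that the Marchenko–Pastur analogy does not predict. Theorem 2 concerns variables that form small independent groups. Under the conditions stated there, it shows that the population quantity measured by Kendall's determinant changes as $p$ grows past $n$.

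The proof builds on Girko's (1998) method of perpendiculars, as developed by Nguyen and Vu (2014) and Bao et al. (2015), including their separate treatment of the last few vectors. We also use the Hoeffding decomposition of the sign kernel, as in Bandeira et al. (2017). We move a spectral parameter each time a variable is added, which resembles the barrier shifts of Batson et al. (2012). The main additional step is to show that a fourth cumulant is asymptotically conserved along the resulting recursion.

Section 2 defines the coefficient and states the results, and Section 3 discusses their limits. All proofs are in the supplementary material that follows.

## 2 Rank-Based Multiple Correlation Coefficient

This section has four parts. Subsection 2.1 recalls the determinant-based coefficient, and Subsection 2.2 defines its rank version. The theorems appear in Subsection 2.3, and their use for testing in Subsection 2.4.

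### 2.1 Review of the determinant-based coefficient

**Definition 1** (Yang et al., 2025). For a $p\times p$ correlation matrix $\mathbf V$, let
$$\psi(\mathbf V)=\{1-(\det\mathbf V)^{2/p}\}^{1/2}.$$

The value is $0$ exactly when $\mathbf V=\mathbf I$, and $1$ exactly when $\mathbf V$ is singular. The sample Pearson matrix has rank at most $n-1$. Its coefficient therefore equals $1$ for $p\ge n$, whatever the data.

### 2.2 The rank-based coefficient

Let $\mathbf X=(X_1,\ldots,X_p)^\top$ have continuous marginal distributions, and let $(X_{a1},\ldots,X_{ap})$, $a=1,\ldots,n$, be independent copies. Kendall's matrix $\hat{\mathbf T}$ has entries
$$\hat\tau_{jk}=\frac1N\sum_{a<b}\operatorname{sign}(X_{aj}-X_{bj})\operatorname{sign}(X_{ak}-X_{bk}),\qquad N=\frac{n(n-1)}2 .$$
Write $\mathbf T=(\tau_{jk})=E\hat{\mathbf T}$, and let $\mathbf S=(\rho_{jk})$ be the population Spearman matrix.

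**Definition 2.** The rank-based sample multiple correlation coefficient is $\hat\psi_\tau=\psi(\hat{\mathbf T})$.

This coefficient needs no dependent variable and is invariant under strictly monotone transformations of the margins. It equals $|\hat\tau_{12}|$ when $p=2$, and its law under independence depends only on $(n,p)$. Since $\hat{\mathbf T}$ is a Gram matrix of vectors in $\mathbb R^N$, it is singular for $p>N$.

### 2.3 Theoretical results

Put
$$N_1=n-1,\qquad N_2=N-N_1,\qquad \lambda_1=\frac{n+1}3,\qquad\lambda_2=\frac13 .$$
For $p<N$, let $t>0$ be the unique solution of
$$N_1f_1+N_2f_2=p,\qquad f_i=\frac{t\lambda_i}{1+t\lambda_i}.$$
Define $\theta_i=N_if_i^2/p$, $\theta=\theta_1+\theta_2$, $\omega=\max(1-\theta,1/N)$, and
$$\sigma^2=-2\log\omega-2\theta+\frac6{25}(\theta^2-\theta_1^2),\tag{1}$$
$$\mu=\sum_{i=1}^2N_i\log(1+t\lambda_i)+p\log\frac p{tN}-p-\frac12\log\omega-\frac12\sigma^2.\tag{2}$$
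For $p=N$, these quantities are defined by letting $t\to\infty$.

**Theorem 1.** *Suppose that $X_1,\ldots,X_p$ are independent and have continuous distributions. If $p=p_n\to\infty$ and $p\le n(n-1)/2$, then $P(\det\hat{\mathbf T}>0)\to1$ and*
$$Z=\frac{\log\det\hat{\mathbf T}-\mu}{\sigma}=\frac{\frac p2\log(1-\hat\psi_\tau^2)-\mu}{\sigma}\xrightarrow{\ d\ }N(0,1).\tag{3}$$

**Remark 1.** Formula (1) covers five regimes.

| Dimension | Behavior of $\sigma^2$ |
|---|---|
| $p/n\to0$ | $\sigma^2\sim16p^2/(81n^2)$ |
| $p\asymp n$ | $\sigma^2=-2\log(1-\theta)-2\theta+o(1)$ |
| $n\ll p\ll n^2$ | $\sigma^2\sim n^2/p^2+\frac{124}{25}(1/n+p^2/n^4)$ |
| $p/N\to\gamma\in(0,1)$ | $\sigma^2\to-2\log(1-\gamma)-2\gamma+\frac6{25}\gamma^2$ |
| $p/N\to1$ | $\sigma^2\sim2\log\{N/(N-p+1)\}$ |

Beyond $p=n$, the variance first falls to order $1/n$, reached at $p\asymp n^{3/2}$, and then grows again.

**Remark 2.** When $p/N\to\gamma\in(0,1)$, the matrix $3\hat{\mathbf T}$ has the same limiting spectrum as a Pearson matrix of $p$ independent normal variables observed $N$ times (Bousseyroux et al., 2025). The log-determinant of that Pearson matrix has limiting variance $-2\log(1-\gamma)-2\gamma$. Thus the analogy fails at the level of fluctuations. The constant in (1) is $6\{18\zeta(4)/\pi^4\}^2$, and it comes from the Fourier coefficients of the sawtooth function.

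Theorem 1 suggests the bias-corrected coefficient
$$\hat\psi_{bc}=\Big[\max\big\{0,\,1-(1-\hat\psi_\tau^2)e^{-2\mu/p}\big\}\Big]^{1/2}.$$
To describe its behavior under dependence, let $\mathbf D=3\mathbf T-2\mathbf S$. This is a correlation matrix: its $(j,k)$ entry is the correlation between the cyclic orientations of three observations of $X_j$ and of $X_k$. These entries occur in the inequality of Daniels (1950) and in the circular association measure of Fisher and Lee (1982).

**Theorem 2.** *Suppose that the margins are continuous and that the variables form mutually independent groups of size at most $r=r_n$, where $r^2\log n=o(n)$. Dependence within groups is unrestricted, except that the smallest eigenvalue of $\mathbf D$ is at least a constant $c_0>0$. Let $p\to\infty$ with $p\le(1-c_0)N$.*

*(i) If $p/n\to0$, then $\log\det\hat{\mathbf T}=\mu+\log\det\mathbf T+o_P(p)$, and hence $\hat\psi_{bc}-\psi(\mathbf T)\to0$ in probability.*

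*(ii) If $p/(rn)\to\infty$, then $\log\det\hat{\mathbf T}=\mu+\log\det\mathbf D+o_P(p)$, and hence $\hat\psi_{bc}-\psi(\mathbf D)\to0$ in probability.*

**Remark 3.** Take independent normal pairs, each with correlation $\varrho\in(0,1)$. Then
$$\psi(\mathbf T)=\frac2\pi\arcsin\varrho,\qquad\psi(\mathbf D)=\frac6\pi\{\arcsin\varrho-2\arcsin(\varrho/2)\}.$$
The second value has order $\varrho^3$ for small $\varrho$. So $\hat\psi_{bc}$ should not be read as an estimate of $\psi(\mathbf T)$ when $p\gg n$, even though every entry of $\hat{\mathbf T}$ is unbiased.

### 2.4 Statistical inference

Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$, and reject mutual independence when $Z<-z_\alpha$. By Theorem 1, the size tends to $\alpha$ for all continuous margins and all sequences $p\to\infty$ with $p\le N$. No nuisance parameter is estimated, and no resampling is needed.

Under the assumptions of Theorem 2, $\sigma$ is bounded. The power therefore tends to one in case (i) if $\psi(\mathbf T)$ stays away from zero, and in case (ii) if $\psi(\mathbf D)$ does.

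## 3 Concluding Remarks

Replacing Pearson's matrix by Kendall's removes all tail conditions from the determinant test of independence. It also extends the usable range from $n-1$ to $n(n-1)/2$ variables. Theorem 1 gives the limiting null law throughout this range, provided that $p$ diverges.

Under dependence our results are less complete. Theorem 2 is a first-order result, it requires independent groups, and it does not describe the passage from $\mathbf T$ to $\mathbf D$ at $p\asymp n$. Ties are not covered. We have not studied the finite-sample accuracy of (3). Convergence may be slow when $p/N\to1$, since the variance then grows only logarithmically.

## Supplementary Material: Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ or $p$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

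### S.1 Sign vectors

Identify $\mathbb R^N$ with the antisymmetric $n\times n$ matrices, with inner product $\langle y,y'\rangle=\sum_{a<b}y_{ab}y'_{ab}$ and norm $|y|$. The formula
$$(\Pi y)_{ab}=\{(y\mathbf 1)_a-(y\mathbf 1)_b\}/n$$
defines an orthogonal projection of rank $N_1$. Let $s_j$ have entries $\operatorname{sign}(X_{aj}-X_{bj})$, so that $\hat\tau_{jk}=\langle s_j,s_k\rangle/N$.

For distinct $a,b,c$, we have $E(s_j)_{ab}(s_k)_{ab}=\tau_{jk}$ and $E(s_j)_{ab}(s_k)_{ac}=\rho_{jk}/3$. Entries with disjoint indices are uncorrelated. Hence
$$Es_js_k^\top=\tfrac13\{(3\tau_{jk}-2\rho_{jk})I+n\rho_{jk}\Pi\}.\tag{S1}$$
In particular, $s_j$ has covariance $\Sigma=\lambda_1\Pi+\lambda_2(I-\Pi)$.

Put $w_j=\Sigma^{-1/2}s_j$. Until Section S.5 these vectors are independent and identically distributed, and $w,x,x'$ denote further independent copies. The row sums of $s_j$ are a permutation of fixed numbers, so $|\Pi s_j|$ and $|s_j|$ are nonrandom. Consequently
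$$|\Pi w|^2=N_1,\qquad|(I-\Pi)w|^2=N_2.\tag{S2}$$

We may generate $w$ from independent uniform variables $U_1,\ldots,U_n$. Let
$$\phi(u)=\sqrt3(2u-1),\qquad g(u,u')=\sqrt3\{\operatorname{sign}(u-u')-2(u-u')\}.$$
Both functions are bounded, have mean square one, and integrate to zero in each argument. For $y\in\mathbb R^N$, put $H=H(y)=(3\Sigma)^{-1/2}y$ and $v=v(y)=H\mathbf 1$. Then
$$\langle y,w\rangle=\sum_av_a\phi(U_a)+\sum_{a<b}H_{ab}\,g(U_a,U_b),\qquad|v|^2+|H|^2=|y|^2.\tag{S3}$$

**Lemma 1.** *For each fixed $q\ge2$, $\|\langle y,w\rangle\|_q\le C|y|$. Consequently, for symmetric $A$,*
$$\|w^\top Aw\|_q\le C\|A\|_{\rm tr},\qquad\big\||Aw|\big\|_q+\|x^\top Aw\|_q\le C\|A\|_F.$$
*Also $EQ_1(w)Q_2(w)\le C\,EQ_1(w)\,EQ_2(w)$ for nonnegative quadratic forms $Q_1,Q_2$.*

*Proof.* Burkholder's inequality gives $\|\sum d_i\|_q^2\le C\sum\|d_i\|_q^2$ for martingale differences $d_i$. This handles the first sum in (S3). For the second, apply it in $b$, and then in $a$ conditionally on $U_b$. The consequences follow from the spectral decomposition of $A$ and the Minkowski and Cauchy–Schwarz inequalities. ∎

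Write $r_a^2=v_a^2+\sum_bH_{ab}^2$, and use primes for the quantities belonging to $y'$. Define
$$d(y,y')^2=\|HH'\|_F^2+|Hv'|^2+|H'v|^2+\sum_ar_a^2r_a'^2,\qquad\|y\|_*=\|H\|+|v|.$$
Bounding each term gives $d(y,y')\le C\|y\|_*|y'|$.

**Lemma 2.** *For all $y,y'\in\mathbb R^N$,*
$$\big|\operatorname{cov}(\langle y,w\rangle^2,\langle y',w\rangle^2)-2\langle y,y'\rangle^2\big|\le C\,d(y,y')\,|y|\,|y'|.$$

*Proof.* The expression inside the absolute value is a joint fourth cumulant. Expand it by (S3), writing the double sum as $\frac12\sum_{a,b}$.

The cumulant of four kernels is bounded and depends only on the pattern of equalities among their indices. It vanishes unless every index occurs in at least two factors and the four factors are connected through shared indices. Merging indices preserves both properties. By inclusion–exclusion, it therefore suffices to bound unrestricted sums over such patterns, with two factors from $(v,H)$ and two from $(v',H')$. Patterns containing a diagonal entry of $H$ or $H'$ contribute zero.

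Call an index mixed if it occurs in both an unprimed and a primed factor. By connectedness, a mixed index exists. There are two cases.

- *Some mixed index occurs at least three times.* Multiply an unprimed and a primed factor that contain it. If they share a second index occurring nowhere else, sum over that index. The resulting array has Euclidean norm at most $(\sum_a r_a^2r_a'^2)^{1/2}$.
- *Every mixed index occurs exactly twice.* Sum over one of them. Up to sign, this produces $HH'$, $Hv'$ or $H'v$, since connectedness excludes $\langle v,v'\rangle$ and $\operatorname{tr}HH'$.

In both cases three arrays remain, with norms at most $d(y,y')$, $C|y|$ and $C|y'|$. Each remaining index occurs in at least two of them. Applying the Cauchy–Schwarz inequality one index at a time bounds the sum by the product of the three norms. ∎

For a positive semidefinite operator $B$ on $\mathbb R^N$, define
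$$h=\operatorname{tr}B^2,\qquad\Gamma=E\langle x,Bw\rangle^4,\qquad\xi(x)=x^\top Bx-1,\qquad\ell=E\xi(x)=\operatorname{tr}B-1.$$
On the $L^2$ space of the law of $w$, let $\mathcal M$ be the integral operator with kernel $\langle x,Bw\rangle^2$, and let $\mathcal E$ be the projection onto constants. Put
$$\nu=\|\mathcal M-h\mathcal E\|.$$
The Hilbert–Schmidt norm of $\mathcal M$ is $\Gamma^{1/2}\le Ch$, and $(\mathcal M1)(x)=|Bx|^2$. It follows that
$$\nu\le Ch,\qquad E|Bx|^4=h^2+O(\nu^2),\qquad\operatorname{tr}\mathcal M^3=h^3+O(\nu h^2).\tag{S4}$$

Finally, let $B^\circ=\{f_1\Pi+f_2(I-\Pi)\}/p$. This operator has trace one and $h=\theta/p$. By (S2), it has $\xi\equiv0$.

**Lemma 3.** *For $B=B^\circ$, we have $p^2(\Gamma-3h^2)=\frac{12}{25}(\theta^2-\theta_1^2)+o(\theta^2)$.*

*Proof.* Write $p^{1/2}\langle x,B^\circ w\rangle=\theta_1^{1/2}Z_1+\theta_2^{1/2}Z_2$, where
$$Z_1=N_1^{-1/2}\langle x,\Pi w\rangle,\qquad Z_2=N_2^{-1/2}\langle x,(I-\Pi)w\rangle.$$
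Let $U_1',\ldots,U_n'$ generate $x$, and set
$$Z_1^*=n^{-1/2}\sum_a\phi(U_a)\phi(U_a'),\qquad Z_2^*=N^{-1/2}\sum_{a<b}g(U_a,U_b)g(U_a',U_b').$$
All four variables have mean zero, variance one and, as in Lemma 1, bounded moments of every order.

On the range of $\Pi$ we have $|v(y)|^2=n|y|^2/(n+1)$, and on its orthogonal complement $H(y)=y$. Expanding in orthonormal bases of these spaces and using (S3) gives
$$EZ_1Z_1^*=\frac{(nN_1)^{1/2}}{n+1}\to1,\qquad EZ_2Z_2^*=\Big(\frac{N_2}N\Big)^{1/2}\to1.$$
So $Z_i-Z_i^*\to0$ in $L^2$, and hence in $L^4$. It suffices to compute the fourth cumulants of the $Z_i^*$.

The vanishing rules in the proof of Lemma 2 apply again. A pattern with $k$ index positions carries a normalization of order $n^{-k/2}$. It is therefore negligible unless each index occurs exactly twice. The only connected patterns of this kind are a cycle of four $g$ factors and a path $\phi gg\phi$.

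The integral operator $\mathsf g$ with kernel $g$ has Fourier eigenvalues $\sqrt3/(i\pi k)$, $k\ne0$. The Fourier coefficients of $\phi$ have the same moduli. Thus
$$\operatorname{tr}\mathsf g^4=\|\mathsf g\phi\|_2^2=\frac{18\zeta(4)}{\pi^4}=\frac15,$$
and each cycle or path has weight $1/25$. There are asymptotically $3n^4$ ordered cycles and $2n^3$ ordered paths. Hence
$$\operatorname{cum}(Z_2^*,Z_2^*,Z_2^*,Z_2^*)\to\tfrac{12}{25},\qquad\operatorname{cum}(Z_1^*,Z_1^*,Z_2^*,Z_2^*)\to\tfrac4{25},$$
and the other fourth cumulants tend to zero. The required cumulant is $\frac{12}{25}\theta_2^2+\frac{24}{25}\theta_1\theta_2+o(\theta^2)$. ∎

**Lemma 4.** *(a) If $B^2\preceq\epsilon B^\circ$, then $\nu^4\le Ch^3\epsilon/n$.*

*(b) Let $B=P/m$, where $P$ is an orthogonal projection of rank $m$, and suppose that $\|y\|_*\le\delta|y|$ on its range. Then*
$$\nu/h+|\Gamma/h^2-3|\le C(\delta+1/m)^{1/2}.$$

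*Proof.* Since $\mathcal{EME}=h\mathcal E$, we have $\nu\le2\|\mathcal M(I-\mathcal E)\|$. The kernel of $\mathcal M(I-\mathcal E)\mathcal M$ is the covariance in Lemma 2, evaluated at $y=Bx$ and $y'=Bx'$. Bound its operator norm by its Hilbert–Schmidt norm. As $d^2$ is a nonnegative quadratic form in each argument, Lemma 1 gives
$$\nu^4\le C\{(\operatorname{tr}B^4)^2+h^2E\,d(Bx,Bx')^2\}.\tag{S5}$$

(a) Suppose first that a random $y$ has second-moment matrix $B^\circ$. Then $EHH^\top$ commutes with all permutation matrices and has trace at most $2$. Moreover, $\mathbf 1^\top(EHH^\top)\mathbf 1=E|v|^2\le1$. Hence $\|EHH^\top\|\le2/(n-1)$, and by symmetry $Ev_a^2\le1/n$.

These expectations are linear and monotone in the second-moment matrix. For $y=Bx$, they are therefore at most $C\epsilon/n$. By independence, each term of $d(Bx,Bx')^2$ has mean at most $Ch\epsilon/n$. Also $(\operatorname{tr}B^4)^2\le h^3\|B\|^2\le h^3\epsilon/N_1$. Now apply (S5).

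(b) We may assume $\delta\le3$. Here $h=1/m$, and the right side of (S5) is at most $Ch^4(m^{-2}+\delta^2)$. Lemma 2 with $y=y'=Bx$ gives $\Gamma=3E|Bx|^4+O(\delta h^2)$. Now use (S4). ∎

### S.2 One step of the recursion

For $0\preceq B\prec I$, define
$$B^+=B(I-B)^{-1},\qquad\tilde B=B^+-\frac{B^+ww^\top B^+}{\max(w^\top B^+w,\,1/2)},\qquad\beta=\tilde B-B.\tag{S6}$$
Then $0\preceq\tilde B\preceq B^+$. A tilde marks the quantities belonging to $\tilde B$. Put
$$b=\|B\|+h,\qquad\chi=\|\xi\|_4,\qquad\varepsilon=b+\chi.$$
In the next lemma $B$ is fixed, and moments are taken over $w$.

**Lemma 5.** *Suppose that $b\le1/2$. For symmetric $G$, $A=BGB$ and fixed $q$,*
$$\begin{aligned}\|\operatorname{tr}G\beta\|_q&\le C\|A\|_{\rm tr},\\ \|\operatorname{tr}G\beta+w^\top Aw-\operatorname{tr}A\|_2&\le C\varepsilon\|A\|_{\rm tr},\\ \big|E\operatorname{tr}G\beta-E\{\xi(w)\,w^\top Aw\}\big|&\le C(b+\chi^2)\|A\|_{\rm tr}.\end{aligned}\tag{S7}$$
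*In particular, $|E\operatorname{tr}G\beta|\le C\varepsilon\|A\|_{\rm tr}$. Moreover, the following bounds hold up to a factor $C$:*
$$\begin{array}{l|l|l}u&|Eu|&(\operatorname{var}u)^{1/2}\\\hline u_1=\tilde h-h-h^2&h\{\nu+b(\chi+h^{1/2})\}&bh\\ u_2=\tilde\Gamma-\Gamma-6h^3&h^2\{\nu+b(\chi+h^{1/2})\}&bh^2\\ u_3=\tilde\ell-\ell-h\ell&\nu\chi+h(b+\chi^2)&\nu+h\varepsilon\\ u_4=\|\tilde\xi\|_2^2-\|\xi\|_2^2-\Gamma+h^2&h\ell^2+\nu\chi^2+h\chi(b+\chi^2)+h(\nu+h\varepsilon)&\chi(\nu+h\varepsilon)+h^2\end{array}$$

*Proof.* Let $R=(I-B)^{-1}$, $\zeta=w^\top B^+w-1$ and $\eta=\max(1+\zeta,1/2)$. Then
$$\operatorname{tr}G\beta=\operatorname{tr}AR-\eta^{-1}w^\top RARw,\qquad\|R-I\|\le2b,\qquad\|\zeta-\xi(w)\|_4\le Ch.$$
We also have $\eta^{-1}\le2$, $|\eta^{-1}-1|\le2|\zeta|$ and $|\eta^{-1}-1+\zeta|\le2\zeta^2$. With Lemma 1 and Hölder's inequality, these three bounds give the three lines of (S7). The same argument gives
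$$\big\|\,\|\beta\|_F\big\|_q\le Ch,\qquad\big\|\,\|\beta+Bww^\top B\|_F\big\|_2\le C(bh^{1/2}+h\varepsilon).\tag{S8}$$
Below we simplify the error terms using $h\le b\le2h^{1/2}$.

*First row.* We have $\tilde h-h=2\operatorname{tr}B\beta+\|\beta\|_F^2$. For the first term, use (S7) with $G=B$, so that $\|A\|_{\rm tr}\le bh$. By (S8), the second term has $L^2$ norm $O(h^2)$ and mean $E|Bw|^4+O(bh^{3/2}+h^2\varepsilon)$. Apply (S4).

*Second row.* Expand $\tilde\Gamma=E_{x,x'}(x^\top Bx'+x^\top\beta x')^4$ in powers of $\beta$.

The linear term is $4\operatorname{tr}G\beta$, with $G=E(x^\top Bx')^3x'x^\top$. This matrix is symmetric, and $\|G\|_F\le Ch^{3/2}$ by duality and Lemma 1. So (S7) applies with $\|A\|_{\rm tr}\le\|B\|\|B\|_F\|G\|_F\le Cbh^2$.

The quadratic term is a quadratic form in $\beta$ whose norm, relative to $\|\cdot\|_F$, is $O(h)$. Its $L^2$ norm is therefore $O(h^3)$. By (S8), replacing $\beta$ by $-Bww^\top B$ changes its mean by $O(bh^{5/2}+h^3\varepsilon)$. After this replacement, the mean is $6\operatorname{tr}\mathcal M^3=6h^3+O(\nu h^2)$.

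The cubic and quartic terms are $O(h^{7/2})$ in $L^2$.

*Third and fourth rows.* Take $G=E\varphi(x)xx^\top$, where $\varphi=1$ or $\varphi=\xi$. Then $w^\top Aw=(\mathcal M\varphi)(w)$ and $\|A\|_{\rm tr}\le Ch\|\varphi\|_2$. By the definition of $\nu$,
$$\operatorname{var}(\mathcal M\varphi)\le\nu^2\|\varphi\|_2^2,\qquad E(\xi\,\mathcal M\varphi)=h\ell\,E\varphi+O(\nu\chi\|\varphi\|_2).$$
With $\varphi=1$, (S7) gives the third row. With $\varphi=\xi$, it controls the first term in
$$\|\tilde\xi\|_2^2-\|\xi\|_2^2=2\operatorname{tr}G\beta+E_x(x^\top\beta x)^2.$$
For the last term, apply (S7) with $G=xx^\top$. Its $L^2$ norm is $O(h^2)$, and its mean is $\Gamma-E|Bx|^4+O(h^2\varepsilon)$. Together with (S4), this proves the fourth row. ∎

Given $B_0$, let $B_{j+1}$ be obtained from $B_j$ by (S6) with $w=w_{j+1}$. A subscript $j$ marks the quantities belonging to $B_j$. We write $E_j$ and $\operatorname{var}_j$ for moments conditional on $w_1,\ldots,w_j$.

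For a bounded stopping time $K$ and variables $u_j$ determined by $w_1,\ldots,w_{j+1}$, Doob's inequality gives
$$E\max_{k\le K}\Big|\sum_{j<k}u_j\Big|\le E\sum_{j<K}|E_ju_j|+2\Big(E\sum_{j<K}\operatorname{var}_ju_j\Big)^{1/2}.\tag{S9}$$

We also use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). A sum of martingale differences converges to $N(0,1)$ if the sum of their conditional variances tends to one in probability and the sum of their fourth moments tends to zero.

### S.3 Proof of Theorem 1 away from the boundary

We first record two properties of $\theta$. For $n\ge5$,
$$\tfrac15(1-p/N)\le1-\theta\le1-p/N,\qquad\text{and}\qquad n\theta\to\infty.\tag{S10}$$

The Cauchy–Schwarz inequality gives $\theta\ge p/N$. Next, $1-\theta\ge(1-f_2)N_2f_2/p$. Here $f_2\le p/N$, and $f_2\ge f_1/(n+1)$ implies $N_2f_2\ge p/5$. This proves the two inequalities.

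If $f_1\le1/2$, then $f_1\ge(n+1)f_2/2$. It follows that $N_1f_1\ge p/2$ and $n\theta\ge p/4$. If $f_1>1/2$, then $\theta\ge N_1/(4p)$. Multiplying this by $\theta\ge p/N$ gives $\theta^2\ge1/(2n)$. In either case $n\theta\to\infty$.

By passing to subsequences, we may assume that $p/N$ converges. In this section the limit is less than one, so $\theta$ stays away from one, and constants may depend on the limit. Start the recursion at $B_0=B^\circ$, so that $h_0=\theta/p$. Put $\kappa=h_0p^{1/2}=\theta p^{-1/2}$.

**Step 1: An exact formula.** For $z\ge0$, let $\Sigma_z=(\Sigma^{-1}+zI)^{-1}$. Suppose that $W=(w_1,\ldots,w_j)$ has full column rank, and let the columns of $O$ be an orthonormal basis of its orthogonal complement. The Schur complement identities give
$$\begin{aligned}\Phi_j(z)&:=\det(I+z\Sigma)\det(W^\top\Sigma_zW)=\det\Sigma\,\det(W^\top W)\det(O^\top\Sigma^{-1}O+zI),\\ A_j(z)&:=\Sigma_z-\Sigma_zW(W^\top\Sigma_zW)^{-1}W^\top\Sigma_z=O(O^\top\Sigma^{-1}O+zI)^{-1}O^\top.\end{aligned}\tag{S11}$$
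Put $z_j=t(1-j/p)$ and $\zeta_j=w_{j+1}^\top B_j^+w_{j+1}-1$. Suppose that $B_j=(t/p)A_j(z_j)$, which holds for $j=0$. The right sides of (S11) give
$$\Phi_j(z_{j+1})=\Phi_j(z_j)\det(I-B_j),\qquad(t/p)A_j(z_{j+1})=B_j^+.$$

Adjoining a column $w$ multiplies $\Phi_j$ by $w^\top A_jw$, and subtracts $A_jww^\top A_j/(w^\top A_jw)$ from $A_j$. So the induction continues as long as $\zeta_j\ge-1/2$. Since $\Phi_p(0)=\det(N\hat{\mathbf T})$, on the event that all $\zeta_j\ge-1/2$ we obtain
$$\log\det\hat{\mathbf T}=\log\det(I+t\Sigma)+p\log\frac p{tN}+\sum_{j<p}\{\log(1+\zeta_j)+\log\det(I-B_j)\}.\tag{S12}$$

**Step 2: Preliminary bounds.** The map $B\mapsto B^+$ is operator monotone, and $\|B_0\|<1/p$. By induction, for $j<p$,
$$B_j\preceq B_0(I-jB_0)^{-1}\preceq\frac p{p-j}B_0,\qquad\|B_j\|<\frac1{p-j},\qquad B_j^2\preceq\frac p{(p-j)^2}B_0.$$
In particular, the recursion is well defined.

Let $K$ be the first $j\le p$ with $h_j>2h_0/(1-\theta)$, and let $K=p$ if there is none. For $j<K$, these inequalities, Lemma 4(a) and (S4) give
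$$b_j\le C\min\{(p-j)^{-1},p^{-1/2}\},\qquad\nu_j\le Ch_0\min\Big\{1,\Big(\frac p{p-j}\Big)^{1/2}(n\theta)^{-1/4}\Big\}.$$
For the rest of this section, $b_j$ and $\nu_j$ stand for these deterministic bounds. By (S10), their sums over $j<p$ satisfy
$$\sum b_j\le C\log p,\qquad\sum b_j^2=o(1),\qquad\sum\nu_j=o(\theta),\qquad\sum\nu_j^2=o(\kappa^2).\tag{S13}$$

Let $\Lambda_k=(E\chi_{k\wedge K}^4)^{1/4}$. Since $\xi_0=0$, we have $\xi_{k\wedge K}(x)=\sum_{j<k\wedge K}x^\top\beta_jx$. Regard $x$ as known at time zero, and split this sum into its martingale and predictable parts. Burkholder's inequality and (S7) with $G=xx^\top$ give
$$\Lambda_k\le C\kappa+Ch_0\sum_{j<k}(b_j+\Lambda_j).$$
As $ph_0\le1$, Gronwall's inequality yields
$$\max_{k\le p}\Lambda_k\le C\kappa.\tag{S14}$$

**Step 3: The conditional variance.** Insert Lemma 5, (S13) and (S14) into (S9), noting that $\kappa+h_0^{1/2}\le2p^{-1/2}$. The maximal partial sums of $u_1$, $u_2$ and $u_3$ up to time $K$ then have expectations $o(h_0)$, $o(h_0^2)$ and $o(\kappa)$, respectively.

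The sequence $\bar h_j=h_0/(1-jh_0)$ satisfies
$$\bar h_{j+1}-\bar h_j=\bar h_j^2+O(h_0^3),\qquad\bar h_{j+1}^2-\bar h_j^2=2\bar h_j^3+O(h_0^4).$$
Applying Gronwall's inequality pathwise gives $E\max_{j\le K}|\ell_j|=o(\kappa)$ and, uniformly in $j\le K$,
$$h_j=\bar h_j+o_P(h_0),\qquad\Gamma_j-3\bar h_j^2=\Gamma_0-3h_0^2+o_P(h_0^2).\tag{S15}$$
The second relation is the conservation of the fourth cumulant. The first shows that $P(K=p)\to1$.

Interpolating the bound on $\ell_j$ with (S14) gives $\max_jE\ell_{j\wedge K}^2=o(\kappa^2)$. By Lemma 5 and (S9), the maximal partial sum of $u_4$ therefore has expectation $o(\kappa^2)$. Combining this with (S15), we get, uniformly in $j\le K$,
$$\|\xi_j\|_2^2=j(\Gamma_0-3h_0^2)+2(\bar h_j-h_0)+o_P(\kappa^2).$$
Now $\sum_{j<p}\bar h_j=-\log(1-\theta)+O(\theta^2/p)$ and $p\kappa^2=\theta^2$. Summing over $j$ and using Lemma 3, we obtain
$$\sum_{j<K}\|\xi_j\|_2^2=\sigma^2+o_P(\theta^2),\qquad\sum_{j<K}h_j=-\log(1-\theta)+o_P(\theta).\tag{S16}$$
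In the present case, $\sigma\asymp\theta$.

**Step 4: Conclusion.** Let $\Delta_j=\xi_j(w_{j+1})-\ell_j$. These are martingale differences with conditional variances $\|\xi_j\|_2^2-\ell_j^2$, and $\sum_{j<K}\ell_j^2=o_P(\theta^2)$. By (S14), their fourth moments for $j<K$ sum to $O(\theta^4/p)$. Hence $\sigma^{-1}\sum_{j<K}\Delta_j$ converges to $N(0,1)$.

For $j<K$, the difference $\zeta_j-\xi_j(w_{j+1})=w_{j+1}^\top B_jB_j^+w_{j+1}$ has conditional mean $h_j+O(b_jh_0)$ and conditional $L^4$ norm $O(h_0)$. Let $\Delta_j'$ be its centered version. By (S14),
$$P\Big(\max_{j<K}|\zeta_j|>\tfrac12\Big)\le Cp\kappa^4\to0.$$
Outside this event, and on $\{K=p\}$, the $j$th summand in (S12) equals
$$-1+\Delta_j+\tfrac12h_j-\tfrac12\zeta_j^2+\Delta_j'+O(b_jh_0+|\zeta_j|^3).$$
The last two terms sum to $O_P(\kappa+h_0\log p+p\kappa^3)=o_P(\theta)$. Also
$$\sum_{j<K}\zeta_j^2=\sum_{j<K}\|\xi_j\|_2^2+O_P(p^{1/2}\kappa^2+ph_0\kappa)=\sigma^2+o_P(\theta^2).$$
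Substitution into (S12), together with (S16), gives
$$\log\det\hat{\mathbf T}=\mu+\sum_{j<K}\Delta_j+o_P(\sigma).\qquad∎$$

### S.4 Proof of Theorem 1 when $p/N\to1$

Put $m=N-p$, $m_j=N-j$ and $L=\log\{N/(m+1)\}$, so that $L\to\infty$. By (S10),
$$-\log\omega=L+O(1),\qquad\sigma^2=2L+O(1).$$
Let $P_j$ be the projection onto the orthogonal complement of $w_1,\ldots,w_j$.

**Lemma 6.** *There are constants $C$ and $c\in(0,1]$ such that the following holds with probability tending to one. For every $j<N$ for which $w_1,\ldots,w_j$ are linearly independent,*
$$\|y\|_*\le C\Big\{\frac{\max(m_j,N^{3/4})}N\Big\}^c|y|\quad\text{for all }y\text{ in the range of }P_j.\tag{S17}$$

*Proof.* Fix $y_0\in\mathbb R^N$. Suppose that $P_j$ has rank $m_j$ and $P_jy_0\ne0$, and put $y=P_jy_0/|P_jy_0|$. If $P_jw_{j+1}\neq0$, then
$$|P_{j+1}y_0|^2=|P_jy_0|^2\Big(1-\frac{\langle y,w_{j+1}\rangle^2}{|P_jw_{j+1}|^2}\Big).$$
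By Lemma 1 and the Paley–Zygmund inequality, $\langle y,w_{j+1}\rangle^2\ge1/2$ with conditional probability at least a constant $2c_1$. By Markov's inequality, $|P_jw_{j+1}|^2>m_j/c_1$ with conditional probability at most $c_1$.

Call step $j$ a success if $|P_{j+1}y_0|^2\le\{1-c_1/(2m_j)\}|P_jy_0|^2$, or if $w_1,\ldots,w_j$ are linearly dependent. Every step succeeds with conditional probability at least $c_1$.

Consider a block $\{j:2^{-k}N<m_j\le2^{1-k}N\}$ with $2^{-k}N\ge N^{3/4}$. By Azuma's inequality, at least a fraction $c_1/2$ of its steps succeed, except with probability $\exp(-c_2N^{3/4})$. While the vectors remain independent, each such block thus reduces $|P_jy_0|$ by a fixed factor. It follows that
$$|P_jy_0|\le C\{\max(m_j,N^{3/4})/N\}^c|y_0|.$$

Apply this to the vectors $y_0$ representing the functionals $y\mapsto z^\top H(y)z'$ and $y\mapsto z^\top v(y)$. Here $z,z'$ range over a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. These functionals have norm at most $\sqrt2$, and their maxima bound $\|H\|$ and $|v|$ within a factor of two. Since $N^{3/4}/n\to\infty$, a union bound completes the proof. ∎

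Let $\varrho_n$ be the supremum of the Kolmogorov distance between $\langle y,w\rangle$ and $N(0,1)$, over unit vectors $y$ with $\|y\|_*\le CN^{-c/4}$. We claim that $\varrho_n\to0$.

For such $y$, the linear part of (S3) tends to zero in $L^4$, and $\max_a\sum_bH_{ab}^2\to0$. By Lemma 2, the fourth moment of $\langle y,w\rangle$ tends to $3$. Theorem 2.1 of de Jong (1987) concerns standardized sums of degenerate two-variable kernels of independent observations. It gives convergence to $N(0,1)$ if the fourth moment tends to $3$ and the largest share of the variance involving any one observation tends to zero. The claim follows.

Choose integers $M\to\infty$ so slowly that $M\varrho_n\to0$ and $M\log M=o(L^{1/2})$. Put $J=\min(p,N-M)$.

**Step 1: The first $J$ vectors.** Start the recursion (S6) at $B_0=I/N$. Again $\xi_0=0$, by (S2). Let $K$ be the first $j\le J$ at which one of the following occurs:

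- $j\ge1$ and $|\xi_{j-1}(w_j)|>1/2$;
- (S17) fails;
- $\chi_j>m_j^{-1/10}$.

Let $\mathcal G$ be the event that none of them occurs for $j\le J$, and set $K=J$ on $\mathcal G$.

For $j<K$, and also for $j=J$ on $\mathcal G$, induction shows that $w_1,\ldots,w_j$ are linearly independent and $B_j=P_j/m_j$. Thus $h_j=1/m_j$, $b_j=2/m_j$ and $\ell_j=0$. Put
$$e_j=(m_j/N)^{c/8}+m_j^{-c/8},$$
and note that $\sum_{j<N}e_j^{1/3}/m_j\le C$. For $j<K$, Lemma 4(b) gives
$$\nu_j\le Ce_j/m_j,\qquad\Gamma_j=\{3+O(e_j)\}/m_j^2.$$

For these $j$ we have $\|\mathcal M_j\xi_j\|_2\le\nu_j\chi_j$, because $\ell_j=0$. Lemma 1 gives $\|\mathcal M_j\xi_j\|_8\le Ch_j\chi_j$. By interpolation,
$$\|\mathcal M_j\xi_j\|_4\le Ce_j^{1/3}\chi_j/m_j.$$
Define $\Lambda_k$ as before, and repeat the proof of (S14). This time, use the third line of (S7) for the predictable part. We obtain
$$\Lambda_k\le Cm_k^{-1/2}+C\sum_{j<k}\frac{e_j^{1/3}+m_j^{-1/10}}{m_j}\Lambda_j.$$
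The coefficients have a bounded sum, so $\Lambda_k\le Cm_k^{-1/2}$. By Lemma 6 and Markov's inequality,
$$P(\mathcal G^c)\le o(1)+C\sum_{j\le J}m_j^{-8/5}\to0.$$

By Lemma 5, the variable $1_{\{j<K\}}(\|\xi_{j+1}\|_2^2-\|\xi_j\|_2^2-2m_j^{-2})$ has expected absolute conditional mean at most $Ce_jm_j^{-2}$. Its expected conditional variance is at most $Ce_j^2m_j^{-3}$. Apply (S9) at time $k\wedge K$, and use $\sum_{j<k}m_j^{-2}=m_k^{-1}+O(e_k/m_k)$. This gives
$$E\,1_{\{k<K\}}\big|\|\xi_k\|_2^2-2/m_k\big|\le Ce_k/m_k.$$
Summing over $k$, we find that on $\mathcal G$
$$\sum_{j<J}\|\xi_j\|_2^2=2L+O_P(\log M).$$

The martingale differences $\Delta_j=\xi_j(w_{j+1})$ satisfy $E\sum_{j<K}(|\Delta_j|^3+\Delta_j^4)\le C$. Hence $Z_n=(2L)^{-1/2}\sum_{j<K}\Delta_j$ converges to $N(0,1)$, and $\sum_{j<K}(\Delta_j^2-\|\xi_j\|_2^2)=O_P(1)$. Expanding $\log(1+\Delta_j)$ on $\mathcal G$ gives
$$\sum_{j<J}\log\frac{|P_jw_{j+1}|^2}{m_j}=-L+(2L)^{1/2}Z_n+o_P(L^{1/2}).$$

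**Step 2: The remaining vectors.** There are at most $M$ indices with $J\le j<p$, and each has $m_j\le M$. Suppose that $w_1,\ldots,w_j$ are linearly independent and that (S17) holds. For a unit vector $y$ in the range of $P_j$, we have $|P_jw_{j+1}|\ge|\langle y,w_{j+1}\rangle|$. Together with Markov's inequality, this shows that
$$M^{-4}\le|P_jw_{j+1}|^2\le M^3,$$
except with conditional probability at most $2M^{-2}+2\varrho_n$.

By the choice of $M$ and Lemma 6, these bounds hold for all such $j$ with probability tending to one. The remaining vectors therefore contribute $O(M\log M)$. For $W=(w_1,\ldots,w_p)$, we conclude that
$$\log\det(W^\top W)=\log\frac{N!}{m!}-L+(2L)^{1/2}Z_n+o_P(L^{1/2}).\tag{S18}$$

**Step 3: Restoring the covariance.** We have $\Sigma^{-1}=3(I-\frac n{n+1}\Pi)$. So (S11) at $z=0$ gives
$$\det(N\hat{\mathbf T})=3^m\det\Sigma\,\det(W^\top W)\det\Big(I-\frac n{n+1}\Pi P_p\Pi\Big).\tag{S19}$$

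Let $Y_j=\Pi B_j\Pi$, so that $\operatorname{tr}Y_0=2/n$. If $j<K$ and $G=\Pi G\Pi$ is symmetric with $\|G\|\le1$, then $\|B_jGB_j\|_{\rm tr}\le\operatorname{tr}Y_j/m_j$. By (S7) and duality, this gives the first of the bounds
$$\|E_j(Y_{j+1}-Y_j)\|_{\rm tr}\le C\varepsilon_j\frac{\operatorname{tr}Y_j}{m_j},\qquad E_j\|Y_{j+1}-Y_j\|_{\rm tr}^2\le C\Big(\frac{\operatorname{tr}Y_j}{m_j}\Big)^2.$$
The second follows directly from (S6) and Lemma 1.

Since $\varepsilon_j\le Cm_j^{-1/10}$ for $j<K$, we have $E_j(\operatorname{tr}Y_{j+1})^2\le(1+Cm_j^{-11/10})(\operatorname{tr}Y_j)^2$. Hence $E(\operatorname{tr}Y_{j\wedge K})^2\le C/n^2$. Sum the martingale and predictable parts of the increments, using $\Lambda_j\le Cm_j^{-1/2}$ for the latter. This yields
$$E\big\{\|Y_K-Y_0\|_F+|\operatorname{tr}(Y_K-Y_0)|\big\}\le Cn^{-1}m_J^{-1/2}.$$

As $m_J=o(n^2)$, both the trace and the Frobenius norm of $\Pi P_J\Pi-(m_J/N)\Pi$ are $o_P(1)$. The same is true with $p$ in place of $J$. Indeed, if $J<p$, then $m<M$ and $\operatorname{tr}\Pi P_p\le\operatorname{tr}\Pi P_J=2M/n+o_P(1)$.

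The last determinant in (S19) therefore has logarithm $\Psi+o_P(1)$, where
$$\Psi=N_1\log\Big\{1-\frac{nm}{(n+1)N}\Big\}.$$

**Step 4: The centering.** By (S18) and (S19), it remains to show that
$$\mu+p\log N=\log\det\Sigma+m\log3+\Psi+\log\frac{N!}{m!}-L+O(1).\tag{S20}$$
For $m=0$, this is Stirling's formula. For $m\ge1$, let $F(z)=\log\det(I+z\Sigma^{-1})-m\log z$. By (2),
$$\mu+p\log N=\log\det\Sigma+F(1/t)+p\log p-p-\tfrac12L+O(1).$$

The function $F$ is convex in $\log z$ and is minimized at $z=1/t$. At $z_*=m/(3p)$, its derivative in $\log z$ is $O(m/n)$. The equation for $t$ gives $m/N\le1-f_2\le m/N_2$, so $\log(tz_*)=O(1/n)$. Hence $F(1/t)=F(z_*)+O(m/n^2)$. Finally,
$$\begin{aligned}F(z_*)+p\log p-p&=m\log3+\Psi+N\log N-m\log m-p\\&=m\log3+\Psi+\log\frac{N!}{m!}-\tfrac12L+O(1).\end{aligned}$$
This proves (S20) and completes the proof of Theorem 1. ∎

### S.5 Proof of Theorem 2

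Number the groups $l=1,2,\ldots$, and let $r_l$ be their sizes. Let $\mathbf T_l,\mathbf S_l,\mathbf D_l$ be the corresponding diagonal blocks. Let $Q_l$ project onto the orthogonal complement of the sign vectors of the earlier groups. Then
$$\det\hat{\mathbf T}=\prod_l\det G_l,\qquad G_l=\big(N^{-1}s_j^\top Q_ls_k\big)_{j,k\text{ in group }l}.$$
By (S1), the mean of $G_l$ given the earlier groups is
$$\bar G_l=\tfrac13\alpha_l\mathbf D_l+\tfrac23\gamma_l\mathbf S_l,\qquad\alpha_l=\frac{\operatorname{tr}Q_l}N\in[c_0,1],\qquad\gamma_l=\frac{\operatorname{tr}Q_l\Pi}{N_1}\in[0,1].$$
In particular, $\bar G_l\succeq c_0^2I/3$.

Changing observation $a$ of group $l$ changes only row and column $a$ of $s_j$ and $s_k$. Thus $s_j^\top Q_ls_k$ changes by at most
$$2n^{1/2}\big\{|(Q_ls_j)_{a\cdot}|+|(Q_ls_k)_{a\cdot}|\big\}+4n.$$
The squares of these bounds sum over $a$ to at most $Cn^3$.

We use Theorem 6.7 of Boucheron et al. (2013). Let $F$ be a function of independent variables, and let $F_a$ be its infimum over the $a$th variable. The theorem states that if $\sum_a(F-F_a)^2\le V$, then $P(F-EF>u)\le e^{-u^2/(2V)}$.

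Apply this to $\pm s_j^\top Q_ls_k$ and take a union bound. With probability tending to one,
$$\max_l\|G_l-\bar G_l\|\le Cr(\log n/n)^{1/2}=o(1).$$
On this event every $G_l$ is nonsingular, so $\alpha_l=1-(r_1+\cdots+r_{l-1})/N$, and
$$\log\det\hat{\mathbf T}=\sum_l\log\det\bar G_l+o(p).$$

In case (i), both $\alpha_l$ and $\gamma_l$ are at least $1-p/N_1$, which tends to one. Hence $\{1-o(1)\}\mathbf T_l\preceq\bar G_l\preceq\mathbf T_l$ uniformly in $l$, and
$$\log\det\hat{\mathbf T}=\log\det\mathbf T+o_P(p).\tag{S21}$$

In case (ii), $\operatorname{tr}\mathbf S_l=r_l$ implies
$$0\le\log\det\bar G_l-\log\det(\alpha_l\mathbf D_l/3)\le2c_0^{-2}r_l\gamma_l.$$
Let $s_{(l)}$ be the first sign vector of group $l$. The vectors $Q_ls_{(l)}$ are mutually orthogonal and have squared length at most $N$. Therefore $\sum_l|\Pi Q_ls_{(l)}|^2\le NN_1$.

The $l$th term of this sum has conditional mean at least $\lambda_1\operatorname{tr}\{(\Pi Q_l\Pi)^2\}\ge\lambda_1N_1\gamma_l^2$. So $\sum_lE\gamma_l^2\le3n/2$. By the Cauchy–Schwarz inequality,
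$$E\sum_lr_l\gamma_l\le(3rpn/2)^{1/2}=o(p).$$
It follows that
$$\log\det\hat{\mathbf T}=\log\det\mathbf D+\sum_{j<p}\log\frac{N-j}{3N}+o_P(p).\tag{S22}$$

It remains to identify $\mu$. Apply (S21) and (S22) to independent variables, for which $\mathbf T=\mathbf D=\mathbf I$, and compare with Theorem 1, in which now $\sigma=O(1)$. In case (i) this shows that $\mu=o(p)$. In case (ii) it shows that $\mu$ equals the sum in (S22) up to $o(p)$.

The statements about $\hat\psi_{bc}$ follow because $u\mapsto\{\max(0,1-e^{2u})\}^{1/2}$ is uniformly continuous. ∎
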